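# The Largest Variance of Spearman's ρ and the Response of Rank-Based Max-Sum Tests to Uncorrelated Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many dependent pairs of coordinates, each with zero rank correlation, it takes to trigger a test of independence between two high-dimensional random vectors based on Spearman's $\rho$ or Kendall's $\tau$. The answer depends on how large the asymptotic variance of the correlation can be, and we determine this maximum for Spearman's $\rho$. Over bivariate distributions with continuous margins and population correlation $\rho$, it equals $36(\gamma^{5/3}-\gamma^2)$, where $\gamma=(1+|\rho|)/2$. This replaces the classical bound $3(1-\rho^2)$. The proof extends the asymptotic Ahlswede–Katona theorem from graphs to three-uniform hypergraphs.

For $N$ pairs of coordinates and sample size $n$ with $\log N=o(n^{1/3})$, we deduce critical exponents $0.427\ldots$ for Spearman's $\rho$ and $0.268\ldots$ for Kendall's $\tau$. Suppose that all population correlations vanish and that at most $N^\beta$ pairs are dependent. If $\beta$ is below the critical exponent, the level-$\alpha$ max-type test has limiting power at most $-\log(1-\alpha)$, whatever the joint distribution. If $\beta$ is above it and the two dimensions are equal, some such alternatives are detected by the max-type and max-sum tests with power tending to one.

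## 1 Introduction

Independence between two high-dimensional random vectors is often tested by computing a rank correlation for every pair of coordinates and aggregating the results. With continuous margins, each pairwise statistic is distribution-free under the null hypothesis and insensitive to heavy tails.

For mutual independence within one vector, Han et al. (2017) studied maxima of rank correlations such as Spearman's $\rho$ and Kendall's $\tau$, and Leung and Drton (2018) studied sums and sums of squares. Drton et al. (2020) treated maxima of consistent rank correlations, and Zhao et al. (2026) recently considered $L_q$ norms. For two vectors, Zhou et al. (2024) proposed sums of consistent rank correlations. Wang et al. (2024) proposed max-type and sum-type tests, and combined them into max-sum tests.

The power guarantees for the max-type tests based on $\rho$ and $\tau$ require a pair with a non-zero population correlation. However, Table 2 of Wang et al. (2024) shows these tests responding to something else. In their setting (b) with normal innovations, $Y_j$ is an increasing function of $|X_j|$ and $X_j$ is approximately symmetric, so the correlations nearly vanish. With 100 observations and both dimensions equal to 150, the max-type Kendall test nevertheless rejects with frequency $0.83$. The max-type Spearman test rejects with frequency $0.14$.

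Dependence can inflate the variance of a sample correlation without moving its mean, and a maximum over many pairs is sensitive to this. We therefore ask: *how few dependent but uncorrelated pairs can make these tests reject?*

This leads to an extremal problem for the variance. Daniels and Kendall (1947) bounded the asymptotic variance of Kendall's statistic by $2(1-\tau^2)$, and exhibited a "canonical ranking" with large variance. The corresponding classical bound for Spearman's statistic is $3(1-\rho^2)$; see Kendall (1970). Both bounds follow from the variance inequalities of Hoeffding (1948). Borkowf (2002) studied the computation of Spearman's variance for a given distribution, and Pinelis (2007) gave conditions for it to be positive. We are not aware of an earlier determination of its maximum.

For Kendall's $\tau$, the sharp bound is a direct translation of the theorem of Ahlswede and Katona (1978) on the sum of squared degrees of a graph. Spearman's $\rho$ leads to the same problem for three-uniform hypergraphs. For hypergraphs, Bey (2003) gave a general upper bound, and the extremal problem arises in Gruslys et al. (2020). We have not found the sharp asymptotic bound in the literature.

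The main contributions of this paper are as follows.

1. We find the largest possible variance of the first projection of a bounded symmetric kernel of order three with a given mean.
2. We deduce the largest asymptotic variance of Spearman's statistic for every value of $\rho$. It is attained by the canonical ranking. At $\rho=0$ it equals $9(2^{1/3}-1)=2.339\ldots$, compared with the classical bound of $3$.
3. For $\log N=o(n^{1/3})$, we obtain the exact critical exponents for the max-type tests under uncorrelated dependence. In a model with disjoint dependent pairs, we also derive the limiting distribution in the critical window and describe the sum-type and max-sum statistics.

**Notation.** All margins are continuous, and a copula is identified with its probability measure on $[0,1]^2$. We write $\Phi$ for the standard normal distribution function, $x_+=\max(x,0)$ and $\bar\gamma=1-\gamma$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

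The rest of this paper is organized as follows. Section 2 introduces the statistics and states the results. Section 3 evaluates them in examples, and Section 4 concludes. The proofs are in the appendices.

## 2 Test statistics

We observe $n$ independent copies of $(\boldsymbol X,\boldsymbol Y)\in\mathbb R^p\times\mathbb R^q$ and test
$$H_0:\ \boldsymbol X\text{ is independent of }\boldsymbol Y .$$
Let $N=pq$, and let $\nu_{ij}$ be the copula of $(X_i,Y_j)$. The symbol $\eta$ stands for either $\rho$ or $\tau$. We write $\eta(\nu)$ for the population correlation and $\tilde\eta_{ij}$ for the sample correlation of $X_i$ and $Y_j$.

### 2.1 Rank correlations as U-statistics

Kendall's statistic is the U-statistic of order $m=2$ whose kernel $h_\tau$ is $+1$ on concordant pairs and $-1$ on discordant pairs. For Spearman's statistic, take $m=3$ and
$$h_\rho(z_1,z_2,z_3)=\frac12\sum_{(a,b,c)}\operatorname{sign}(x_a-x_b)\operatorname{sign}(y_a-y_c),\qquad z_a=(x_a,y_a),$$
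where the sum is over the permutations of $(1,2,3)$. This kernel is $+1$ on the rank patterns $123,132,213$, and $-1$ on $231,312,321$. If $U_n$ denotes its U-statistic, then (Hoeffding, 1948)
$$\tilde\rho=\frac{(n-2)U_n+3\tilde\tau}{n+1}.\tag{2.1}$$

Let $Z_1,Z_2,\ldots$ be independent with distribution $\nu$. Then $\mathbb Eh_\eta=\eta(\nu)$. Define
$$h_{\eta,1}(z)=\mathbb E(h_\eta\mid Z_1=z),\qquad v_\eta(\nu)=9\operatorname{Var}\{h_{\eta,1}(Z_1)\}.$$
The null variance $s_n^2$ of $\tilde\eta$ is $1/(n-1)$ for $\rho$ and $2(2n+5)/\{9n(n-1)\}$ for $\tau$. In both cases $ns_n^2=m^2/9+O(1/n)$, and hence
$$v_\eta(\nu)=\lim_{n\to\infty}\operatorname{Var}_\nu(\tilde\eta)/s_n^2 .$$
Thus $v_\eta(\nu)$ is the factor by which dependence inflates the variance. For Spearman's $\rho$, it is also the asymptotic variance of $\sqrt n\,\tilde\rho$.

### 2.2 The largest variance

The key result is the following inequality.

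**Theorem 2.1.** *Let $Z_1,Z_2,Z_3$ be independent and identically distributed. Let $f$ be a symmetric measurable function of three arguments with values in $[0,1]$, and put $\gamma=\max\{\mathbb Ef,1-\mathbb Ef\}$. Then*
$$\operatorname{Var}\big[\mathbb E\{f(Z_1,Z_2,Z_3)\mid Z_1\}\big]\le\gamma^{5/3}-\gamma^2 .$$

Equality holds when $f$ or $1-f$ is the indicator that all three arguments lie in a set of probability $\gamma^{1/3}$. In combinatorial terms, among three-uniform hypergraphs of given edge density, a clique or the complement of a clique asymptotically maximizes the sum of squared vertex degrees.

For two arguments, the same inequality holds with $\gamma^{3/2}$ in place of $\gamma^{5/3}$. This is the asymptotic Ahlswede–Katona theorem; see Reiher and Wagner (2018) for its formulation for kernels.

For $0<c\le1$, let $\nu_c$ be the law of $(U,V)$, where $U$ is uniform on $(0,1)$ and
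$$V=U\ \text{ if }|U-\tfrac12|\le c/2,\qquad V=1-U\ \text{ otherwise}.$$
This is the population version of the canonical ranking of Daniels and Kendall (1947).

**Theorem 2.2.** *Let $r\in[-1,1]$ and $\gamma=(1+|r|)/2$. Then*
$$\max_{\nu:\ \rho(\nu)=r}v_\rho(\nu)=36(\gamma^{5/3}-\gamma^2),\qquad \max_{\nu:\ \tau(\nu)=r}v_\tau(\nu)=36(\gamma^{3/2}-\gamma^2).$$
*The maxima are attained by $\nu_c$ with $c=\gamma^{1/m}$ if $r\ge0$, and by its reflection $V\mapsto1-V$ if $r<0$. For $|r|<1$, the suprema are unchanged if $\nu$ is required to have a bounded density.*

The first formula is strictly below $3(1-r^2)$ whenever $|r|<1$. Its largest value is $6(5/6)^5=2.411\ldots$, attained at $|r|=0.157\ldots$. The second formula is a consequence of the Ahlswede–Katona theorem.

At $r=0$ the two maxima equal $9(2^{1/m}-1)$. We denote their reciprocals by
$$\beta_\rho=\frac1{9(2^{1/3}-1)}=0.4274\ldots,\qquad \beta_\tau=\frac1{9(2^{1/2}-1)}=0.2682\ldots.\tag{2.2}$$

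### 2.3 The max-type statistics

Following Wang et al. (2024), let
$$L_\eta=\max_{i\le p,\ j\le q}|\tilde\eta_{ij}|,\qquad M_\eta=L_\eta^2/s_n^2-2\log N+\log\log N .$$
The max-type test rejects $H_0$ when $M_\eta\ge q_\alpha$, where $q_\alpha=-\log\pi-2\log\log(1-\alpha)^{-1}$. We study it under the following assumption.

**Assumption 2.1.** $N\to\infty$, $\log N=o(n^{1/3})$, and $\eta(\nu_{ij})=0$ for all $i$ and $j$.

The next theorem places no restriction on the dependence within either vector.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and that at most $N^\beta$ of the pairs $(X_i,Y_j)$ are dependent, where $\beta$ is fixed. If $\beta<\beta_\eta$, then*
$$\limsup_{n\to\infty}\mathbb P(M_\eta\ge q_\alpha)\le-\log(1-\alpha).\tag{2.3}$$
*More generally, (2.3) holds if the dependent pairs satisfy $v_\eta(\nu_{ij})\le\bar v$ for a constant $\bar v>0$ with $\beta\bar v<1$.*

At $\alpha=0.05$, the bound in (2.3) is $0.0513$. To show that the exponents are sharp, we use a model with disjoint dependent pairs.

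**Assumption 2.2.** For some $1\le K\le\min(p,q)$, the pairs $(X_1,Y_1),\ldots,(X_K,Y_K)$ and the remaining $p+q-2K$ coordinates are mutually independent. The $K$ pairs have a fixed copula $\nu$ with $v=v_\eta(\nu)>0$.

In this model, define
$$\theta_N=K\,(v/\pi)^{1/2}\,N^{-1/v}(\log N)^{(1/v-1)/2}.$$

**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If $\theta_N\to\infty$, then $M_\eta\to\infty$ in probability.*

*(ii) If $\theta_N\to\theta\in[0,\infty)$ and $K=o\{\min(p,q)\}$, then for every $y\in\mathbb R$,*
$$\mathbb P(M_\eta\le y)\to\exp\big\{-\pi^{-1/2}e^{-y/2}-\theta e^{-y/(2v)}\big\}.$$

Thus a given copula becomes visible to the max-type test at about $N^{1/v}$ pairs.

### 2.4 The sum-type statistics

Let $S_\eta=\sum_{i,j}(\tilde\eta_{ij}^2-s_n^2)$. Let $\hat\sigma$ be the sample standard deviation of $S_\eta$ over $B\ge2$ independent uniform permutations of the $\boldsymbol X$ sample.

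Under Assumption 2.2, replace the samples of $Y_1,\ldots,Y_K$ by independent copies. This produces a null sample whose coordinates are all independent. Denote its statistics by $L^0_\eta$, $S^0_\eta$ and $\hat\sigma^0$, using the same permutations, and let $\sigma_S^2=\operatorname{Var}(S_\eta^0)$.

**Theorem 2.5.** *Suppose that Assumptions 2.1 and 2.2 hold and that $K=o\{\min(p,q)\}$. Then $(S_\eta-S_\eta^0)/\sigma_S$ and $(\hat\sigma-\hat\sigma^0)/\sigma_S$ converge to zero in probability. If also $\theta_N\to0$, then $\mathbb P(L_\eta=L^0_\eta)\to1$.*

### 2.5 The max-sum statistics

The max-sum statistic is $T_C^\eta=-2\log P_S-2\log P_L$, where
$$P_S=1-\Phi(S_\eta/\hat\sigma),\qquad P_L=1-\exp(-\pi^{-1/2}e^{-M_\eta/2}).$$
The test rejects when $T_C^\eta$ exceeds the upper $\alpha$-quantile of $\chi^2_4$.

Under the conditions of Theorem 2.5 with $\theta_N\to0$, all three ingredients of $T_C^\eta$ agree with their null versions to first order. In the other direction, we have the following result.

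**Corollary 2.1.** *Let $p=q\to\infty$, $\log N=o(n^{1/3})$ and $\beta_\eta<\beta\le1/2$. There is a copula $\nu$ with a bounded density and $\eta(\nu)=0$ such that, under Assumption 2.2 with $K=\lfloor N^\beta\rfloor$, the max-type and max-sum tests have power tending to one.*

Together with Theorem 2.3, this shows that (2.2) gives the exact critical exponents of the max-type tests. The classical variance bounds would yield (2.3) only for $\beta<1/3$ and $\beta<2/9$, respectively.

## 3 Numerical results

The values in this section are evaluations of the preceding formulas. Table 1 compares the sharp bound with the classical one.

**Table 1.** Upper bounds on the asymptotic variance of $\sqrt n\,\tilde\rho$.

| $\lvert\rho\rvert$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Classical bound | 3.00 | 2.81 | 2.25 | 1.31 |
| Theorem 2.2 | 2.34 | 2.39 | 2.04 | 1.25 |

**Example 3.1.** Let $X$ be uniform on $(-1,1)$ and let $Y=|X|$. Both kernels then equal the sign of the $x$-value that is largest in absolute value. Hence $h_{\eta,1}=\operatorname{sign}(x)|x|^{m-1}$, both correlations vanish, and
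$$v_\rho=9/5,\qquad v_\tau=3 .$$

Use this copula in Assumption 2.2 with $K=p=q=N^{1/2}$, and suppose that Assumption 2.1 holds. Since $v_\tau>2$, the max-type Kendall test has power tending to one by Theorem 2.4. Since $v_\rho<2$, the max-type Spearman test satisfies (2.3).

This model idealizes setting (b) of Wang et al. (2024), and the contrast agrees qualitatively with the rejection frequencies quoted in Section 1. It is specific to this copula: since $\beta_\rho<1/2$, other uncorrelated copulas are detected by the Spearman test as well.

## 4 Conclusion

We have determined the largest asymptotic variance of Spearman's $\rho$ at each value of the population correlation. This gives the number of uncorrelated dependent pairs, on the logarithmic scale, at which the max-type tests can start to respond. In particular, a rejection by a max-type or max-sum Spearman or Kendall test need not indicate a non-zero correlation, even when the dependence is sparse.

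Two questions remain. Our description of the max-sum statistic below the critical exponent is restricted to disjoint dependent pairs. We also do not know whether Theorem 2.1 extends to kernels of order $m\ge4$, with $\gamma^{2-1/m}$ in place of $\gamma^{5/3}$.

## Appendix A. Proofs of theorems

We use three lemmas, which are proved in Appendix B.

**Lemma A.1.** *Let $x_2,x_3$ be independent and identically distributed, with mean zero, variance $\sigma^2$ and $x_2\le w$ almost surely. Let $g$ be a random variable in $[0,1]$ with $\mathbb Eg=l\in(0,1)$, and put $\mu=\mathbb E\{(x_2+x_3)g\}/(2l)$. Then $\mu\le w$ and*
$$\sigma^2\ge\frac{\sqrt l}{1-\sqrt l}\,\mu^2-\sqrt l\,(w-\mu)^2 .$$

**Lemma A.2.** *Let $A\ge1/32$ and $0\le A'\le A$. Then*
$$H(l)=\frac{\sqrt l}{1-\sqrt l}\Big\{\frac{1-l}4+\frac{(1-l)A}{2l}+\frac{A'}2\Big\}^2$$
*is non-increasing on $(0,25/81]$.*

**Lemma A.3.** *Let $W=\tilde\eta/s_n$ be computed from a copula $\nu$ with $\eta(\nu)=0$. Let $z_n\to\infty$ with $z_n=o(n^{1/6})$.*

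*(i) For fixed $\bar v>0$, uniformly over $\nu$ with $v_\eta(\nu)\le\bar v$,*
$$\mathbb P(|W|>z_n)\le\exp[-\{1-o(1)\}z_n^2/(2\bar v)].$$

*(ii) For fixed $\nu$ with $v=v_\eta(\nu)>0$, we have $\mathbb P(|W|>z_n)\sim2\{1-\Phi(z_n/\sqrt v)\}$.*

*(iii) $\mathbb EW^6$ is bounded uniformly in $n$ and $\nu$. Under independence, $\operatorname{Var}(W^2)\to2$.*

### Proof of Theorem 2.1

In this proof, write $\gamma=\mathbb Ef$, $d=\mathbb E(f\mid Z_1)$, $Q=\mathbb Ed^2$ and $\sigma^2=Q-\gamma^2$. Replacing $f$ by $1-f$ leaves $\sigma^2$ unchanged. It therefore suffices to prove
$$Q\le\gamma^{5/3}\qquad\text{whenever }\gamma\ge1/2.\tag{A.1}$$

We consider a counterexample on the fewest points. Removing points of extreme degree is familiar from the graph case (Ahlswede and Katona, 1978; Reiher and Wagner, 2018). With three arguments, the main work is to exclude extremal configurations that have no point of degree $0$ or $1$.

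**Step 1. A minimal counterexample.** Partition the sample space into finitely many cells on which $d$ varies by at most $\delta$, and average $f$ over products of cells. This preserves $\gamma$ and lowers $Q$ by at most $\delta^2$. Hence, if (A.1) fails, it fails on a finite space $\{1,\ldots,k\}$.

Take the smallest such $k$. By compactness, choose a symmetric array $f$ with entries in $[0,1]$ and a probability vector $\omega$ that maximize $Q\gamma^{-5/3}$ subject to $\gamma\ge1/2$. The maximum exceeds one, and all $\omega_i$ are positive by the minimality of $k$. The degrees $d_i=\sum_{a,b}f(i,a,b)\omega_a\omega_b$ are not all equal, since $Q>\gamma^2$.

No degree is zero. Otherwise, deleting that point and dividing the remaining weights by their total $c$ would replace $(\gamma,Q)$ by $(\gamma/c^3,Q/c^5)$. This would be a counterexample on $k-1$ points.

**Step 2. Stationarity.** Put $x_a=d_{Z_a}-\gamma$ and
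$$P_i=\mathbb E\{(x_2+x_3)f(i,Z_2,Z_3)\}.$$
With $f$ fixed, $\gamma$ and $Q$ are homogeneous polynomials in $\omega$, of degrees 3 and 5. Their derivatives are
$$\partial_i\gamma=3d_i,\qquad \partial_iQ=d_i^2+2P_i+4\gamma d_i .$$

The vector $\omega$ maximizes $Q$ subject to fixed values of $\sum_i\omega_i$ and $\gamma$. These two constraints have linearly independent gradients, because $d$ is not constant. Hence $\partial_iQ=2A+3\lambda d_i$ for some constants $A$ and $\lambda$. Equivalently, there are unique constants $A,A'$ such that
$$P_i=\tfrac12d_i(1-d_i)+(1-d_i)A+d_iA',\qquad 1\le i\le k.\tag{A.2}$$
Since $\sum_i\omega_iP_i=2\sigma^2$, averaging (A.2) gives
$$5\sigma^2=\gamma\bar\gamma+2\bar\gamma A+2\gamma A'.\tag{A.3}$$

Euler's identity gives $5Q=2A+3\lambda\gamma$. Along a direction in the simplex in which $\gamma$ has derivative $\dot\gamma$, the derivative of $\log(Q\gamma^{-5/3})$ is therefore $-2A\dot\gamma/(3\gamma Q)$. Directions with $\dot\gamma>0$ are always feasible, and those with $\dot\gamma<0$ are feasible if $\gamma>1/2$. Thus
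$$A\ge0,\qquad\text{and }A=0\text{ if }\gamma>1/2 .$$

**Step 3. Choice of orientation.** Replacing $f$ by $1-f$ sends $d_i$ to $1-d_i$ and $x_a$ to $-x_a$. It leaves $P_i$ unchanged, so it interchanges $A$ and $A'$ in (A.2).

If $\gamma>1/2$, make this replacement. Afterwards $A'=0$ and all degrees are less than one.

If $\gamma=1/2$, then $1-f$ is also a maximizer. Hence $A'\ge0$ and all degrees are less than one. Make the replacement if necessary so that $A\ge A'$.

From now on we use this orientation. We have $0<\gamma\le1/2$ and $\sigma^2>\bar\gamma^{5/3}-\bar\gamma^2$, and either $\gamma=1/2$ or $A'=0$. In both cases (A.3) becomes
$$5\sigma^2=\bar\gamma\{\gamma+2(A+A')\}.\tag{A.4}$$
Consequently,
$$A+A'>\psi(\gamma):=\tfrac12\{5(1-\gamma)^{2/3}+4\gamma-5\}.\tag{A.5}$$

The function $\psi$ is concave, with $\psi(0)=0$, $\psi(1/3)>0.0745$ and $\psi(1/2)>0.0745$. Thus $A+A'>0$, so $A\ge A'\ge0$ and $A>0$. A point with $d_i=0$ would have $P_i=0$, whereas (A.2) would give $P_i=A$. Hence $0<d_i<1$ for every $i$.

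We also record an upper bound that follows from (A.4):
$$\sigma^2\le0.05+0.2(A+A')+0.2A^2.\tag{A.6}$$
This is immediate when $\gamma=1/2$. When $A'=0$, it follows from $\bar\gamma(\gamma+2A)\le(1/2+A)^2$.

**Step 4. The smallest and largest degrees.** Let $l=\min_id_i$ and $1-l'=\max_id_i$, so that $l,l'\in(0,1)$.

Apply Lemma A.1 to $g=f(i,Z_2,Z_3)$ at a point $i$ of smallest degree, with $w=1-l'-\gamma$. Apply it also to $1-f$ at a point of largest degree, with $-x_a$ in place of $x_a$ and with $w=\gamma-l$. By (A.2), the two values of $\mu$ are
$$\mu=\frac{1-l}4+\frac{(1-l)A}{2l}+\frac{A'}2,\qquad \mu'=\frac{1-l'}4+\frac{(1-l')A'}{2l'}+\frac A2 .$$
The lemma gives
$$\varepsilon:=1-l'-\gamma-\mu\ge0,\qquad \varepsilon':=\gamma-l-\mu'\ge0,$$
and
$$\sigma^2\ge H(l)-\sqrt l\,\varepsilon^2.\tag{A.7}$$

Adding the expressions for $\varepsilon$ and $\varepsilon'$ yields
$$\varepsilon+\varepsilon'=\frac12-\Big(\frac{3l}4+\frac A{2l}\Big)-\Big(\frac{3l'}4+\frac{A'}{2l'}\Big).$$
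The arithmetic–geometric mean inequality now gives
$$0\le\varepsilon\le e(A,A'):=\frac12-\sqrt{3A/2}-\sqrt{3A'/2}.\tag{A.8}$$
In particular, $A\le1/6$.

Next, $A'\ge0$ implies $\varepsilon+4\varepsilon'\le3\gamma-4l-2A-\mu$. The left side is non-negative, so
$$3\gamma\ge\frac14+\frac{15l}4+\frac A{2l}+\frac{3A}2.\tag{A.9}$$

**Step 5. Bounds on $\gamma$, $A$ and $l$.** Suppose that $\gamma<1/3$. Then $A'=0$, and (A.5) and the concavity of $\psi$ give $A>0.22\gamma$. By (A.9),
$$3\gamma\ge\tfrac14+\sqrt{7.5A}+1.5A>0.75\gamma+2.2\gamma+0.33\gamma,$$
which is impossible.

Hence $1/3\le\gamma\le1/2$, and (A.5) gives
$$A+A'>0.0745,\qquad A>0.037.\tag{A.10}$$

Since $3\gamma\le3/2$, inequality (A.9) shows that $l\le1/3$. It follows that $A/(2l)\ge3A/2$, and a second use of (A.9) gives
$$\frac{15l}4\le\frac54-3A<1.14 .$$
Therefore $l<25/81$.

**Step 6. The contradiction.** Lemma A.2, (A.7) and (A.8) give
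$$\sigma^2\ge\frac54\Big(\frac{14}{81}+\frac{28A}{25}+\frac{A'}2\Big)^2-\frac59e(A,A')^2 .$$
Using $\frac54x^2\ge\frac58x-\frac5{64}$, we obtain
$$\sigma^2\ge0.0298+0.7A+0.31A'-\tfrac59e(A,A')^2 .$$
Comparison with (A.6) shows that $G(A,A')\le0$, where
$$G(a,a')=0.5a-0.2a^2+0.11a'-0.0202-\tfrac59\{e(a,a')_+\}^2 .$$

The function $e$ is convex and decreasing in each argument. Hence $G$ is concave and increasing in each argument on $[0,1]^2$. By (A.10), we can scale $(A,A')$ down to a point of the segment joining $(0.0745,0)$ and $(0.03725,0.03725)$. Thus $G(A,A')$ is at least the smaller of the values of $G$ at these two endpoints.

At the endpoints, $e<0.166$ and $e<0.028$, respectively. Therefore
$$G(0.0745,0)>0.0159-0.0154>0,$$
$$G(0.03725,0.03725)>0.0022-0.0005>0 .$$
This contradicts $G(A,A')\le0$ and proves (A.1). $\square$

### Proof of Theorem 2.2

Put $f=(1+h_\eta)/2$. This function takes values in $\{0,1\}$ almost surely and has mean $(1+r)/2$. Moreover,
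$$v_\eta(\nu)=36\operatorname{Var}\{\mathbb E(f\mid Z_1)\}.$$
The upper bounds follow from Theorem 2.1 for $\rho$, and from the Ahlswede–Katona theorem for $\tau$.

Now sample $m$ points from $\nu_c$. If they all lie on the central segment, then $h_\eta=1$. Otherwise, the point farthest from the centre is discordant with every other point. The pattern is then $21$ for $m=2$, and one of $231,312,321$ for $m=3$, so $h_\eta=-1$.

Thus $f$ is the indicator that all points lie in a set of probability $c$. It follows that
$$\eta(\nu_c)=2c^m-1,\qquad v_\eta(\nu_c)=36c^{2m-1}(1-c).$$
Taking $c=\gamma^{1/m}$ proves attainment for $r\ge0$. Reflection changes the sign of $\eta$ and preserves $v_\eta$.

Finally, let $c<1$, and let $\nu_c^{(J)}$ be obtained by spreading the mass of $\nu_c$ uniformly over each cell of the $J\times J$ grid. This is a copula with a bounded density.

Both $\eta$ and $v_\eta$ are continuous under weak convergence of copulas, since they are polynomials in the probabilities of rank patterns. The map $c\mapsto\nu_c^{(J)}$ is weakly continuous, and $\nu_{c_J}^{(J)}\to\nu_c$ whenever $c_J\to c$. The intermediate value theorem therefore gives $c_J\to c$ with $\eta(\nu_{c_J}^{(J)})=2c^m-1$ for all large $J$. The corresponding variances converge to $v_\eta(\nu_c)$. $\square$

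### Proof of Theorem 2.3

Write $W_{ij}=\tilde\eta_{ij}/s_n$. For fixed $y$, put
$$z_N=(2\log N-\log\log N+y)^{1/2}.$$
Then $z_N=o(n^{1/6})$. By Lemma A.3(ii), an independent pair satisfies
$$\pi_0:=\mathbb P(|W_{ij}|>z_N)\sim N^{-1}\pi^{-1/2}e^{-y/2}.\tag{A.11}$$

By Lemma A.3(i), the exceedance probabilities of the dependent pairs sum to at most $N^{\beta-1/\bar v+o(1)}$, which tends to zero. A union bound gives
$$\limsup\mathbb P(M_\eta>y)\le\pi^{-1/2}e^{-y/2}.$$
Letting $y\uparrow q_\alpha$ proves (2.3). By Theorem 2.2, the choice $\bar v=1/\beta_\eta$ is always admissible, which proves the first assertion. $\square$

### Proof of Theorem 2.4

For $i\le K$, Lemma A.3(ii) gives
$$\pi_1:=\mathbb P(|W_{ii}|>z_N)\sim K^{-1}\theta_Ne^{-y/(2v)}.\tag{A.12}$$
These $K$ statistics are independent, so $\mathbb P(M_\eta\le y)\le e^{-K\pi_1}$. This proves (i).

For (ii), consider first the entries with $i\ne j$ and $\min(i,j)\le K$. Their exceedance probabilities sum to at most $K(p+q)\pi_0=o(1)$.

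The entries with $i,j>K$ are independent of $W_{11},\ldots,W_{KK}$. Each is independent of the collection of entries of this subarray outside its row and column. They are also pairwise independent, because a rank correlation has its null distribution conditionally on either of its two samples.

Theorem 1 of Arratia et al. (1989) therefore shows that the number of exceedances in this subarray is asymptotically Poisson. The error in total variation is $O\{N(p+q)\pi_0^2\}=o(1)$, and the limiting mean is $\pi^{-1/2}e^{-y/2}$. Multiplying the probability of no exceedance by $(1-\pi_1)^K$ and using (A.12) proves (ii). $\square$

### Proof of Theorem 2.5

Put $G_{ij}=W_{ij}^2-1$. In the null sample these variables are pairwise independent, so Lemma A.3(iii) gives $\sigma_S^2\sim2Ns_n^4$.

The two samples differ only in the columns $j\le K$. Consider an entry $(i,j)$ in these columns with $i\ne j$. It involves two of the independent groups in Assumption 2.2. Every other such entry, except possibly $(j,i)$, omits one of those groups. Conditionally on all groups except the omitted one, $G_{ij}$ has its null distribution and mean zero. The two entries are therefore uncorrelated, and
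$$\mathbb E\Big(\sum_{j\le K}\sum_{i\ne j}G_{ij}\Big)^2=O(Kp).$$
By Lemma A.3(iii), $\mathbb E(\sum_{j\le K}G_{jj})^2=O(K^2)$. The same bounds hold for the null sample. Hence
$$\mathbb E(S_\eta-S_\eta^0)^2=O(Kp\,s_n^4)=o(\sigma_S^2).$$

This argument also applies after a uniform permutation of the $\boldsymbol X$ sample, when each diagonal entry has its null distribution. If $S^b$ and $S^{0,b}$ denote the permuted statistics, the triangle inequality gives
$$(\hat\sigma-\hat\sigma^0)^2\le\frac1{B-1}\sum_{b=1}^B(S^b-S^{0,b})^2 .$$
The right side has expectation $o(\sigma_S^2)$.

Finally, suppose that $\theta_N\to0$ and fix $y$. By (A.11) and (A.12), with probability tending to one, no entry in the first $K$ columns of either sample exceeds $z_N$ in absolute value. The common subarray $i,j>K$ contains an exceedance with limiting probability $1-\exp(-\pi^{-1/2}e^{-y/2})$. When both events occur, $L_\eta=L_\eta^0$. Letting $y\to-\infty$ completes the proof. $\square$

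### Proof of Corollary 2.1

By Theorem 2.2, there is a copula with a bounded density, zero correlation and $v>1/\beta$. For this copula, $\theta_N=N^{\beta-1/v+o(1)}\to\infty$. Theorem 2.4(i) gives $M_\eta\to\infty$ in probability. Hence $T_C^\eta\ge-2\log P_L\to\infty$ in probability. $\square$

## Appendix B. Proofs of lemmas

### Proof of Lemma A.1

The bound $\mu\le w$ is immediate. For any real $t$, the inequality $(w-x_2)(w-x_3)\ge0$ is equivalent to
$$(x_2+t)(x_3+t)\ge(w+t)(x_2+x_3+t-w).$$
Multiply by $g$ and take expectations. The Cauchy–Schwarz inequality and $\mathbb Eg^2\le l$ give
$$l\{(\mu+t)^2-(w-\mu)^2\}\le\mathbb E\{g(x_2+t)(x_3+t)\}\le\sqrt l\,(\sigma^2+t^2).$$
Choosing $t=\sqrt l\,\mu/(1-\sqrt l)$ yields the result. $\square$

### Proof of Lemma A.2

Let $\mu(l)>0$ denote the expression in braces, and put $u=\sqrt l$. Then
$$-4l^2\frac{d\mu}{dl}=l^2+2A,\qquad 4l\mu\le l(1-l)+2A .$$
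Consequently,
$$l\,\frac{d\log H}{dl}\le\frac1{2(1-u)}-\frac{2(l^2+2A)}{l(1-l)+2A}.$$
The right side is non-positive exactly when
$$u^2(1-u)(1+u-4u^2)\le2A(3-4u).$$

For $0<u\le5/9$, we have $u^2(1-u)\le u/4$ and $0\le1+u-4u^2\le2-3u$. Moreover,
$$\frac{u(2-3u)}4=\frac{3-4u-3(1-2u)^2}{16}\le\frac{3-4u}{16}\le2A(3-4u).$$
This proves the lemma. $\square$

### Proof of Lemma A.3

The Hoeffding decomposition writes the U-statistic with kernel $h_\eta$ as
$$\frac mn\sum_{a=1}^nh_{\eta,1}(Z_a)+\sum_{r=2}^m\binom mrU_n^{(r)},$$
where $U_n^{(r)}$ has a completely degenerate kernel bounded by $2^r$. Proposition 2.3(c) of Arcones and Giné (1993) gives
$$\mathbb P(n^{r/2}|U_n^{(r)}|>s)\le c_1\exp(-c_2s^{2/r}),$$
with constants that do not depend on $\nu$.

Since $|U_n^{(3)}|\le8$, this implies an exponential tail for $n|U_n^{(r)}|$ for both $r=2$ and $r=3$. Using (2.1) and $ns_n^2=m^2/9+O(1/n)$, we obtain
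$$W=\frac3{\sqrt n}\sum_{a=1}^nh_{\eta,1}(Z_a)+R_n,\qquad \mathbb P(\sqrt n|R_n|>s)\le c_3e^{-c_4s},\tag{B.1}$$
uniformly in $\nu$. The variables $3h_{\eta,1}(Z_a)$ are centred, bounded by 3, and have variance $v_\eta(\nu)$.

Take $s=Cz_n^2$, where $C$ is a sufficiently large constant depending on $\bar v$ or $v$. The exceptional probability in (B.1) is then negligible in (i) and (ii). Outside the exceptional event,
$$|R_n|\le Cz_n^2/\sqrt n=o(1/z_n).$$

Part (i) now follows from Bernstein's inequality. Part (ii) follows from Cramér's theorem, which states that standardized sums of bounded i.i.d. variables have tails asymptotically equivalent to normal tails at levels $o(n^{1/6})$ (Petrov, 1975, Chapter VIII).

Finally, (B.1) bounds $\mathbb EW^6$ uniformly. Under independence, $W$ converges in distribution to $N(0,1)$, and uniform integrability gives $\operatorname{Var}(W^2)\to2$. $\square$
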